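\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Pro}[The]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\rcost}{\gamma_{\rm reject}}
\newcommand{\hcost}{\gamma_{\rm hold}}

\title{A Short Regret Analysis for Admission Control\\ in Partially Observable Queueing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Anselmi, Gaujal and Rebuffi for UCRL-M, an algorithm that learns admission control in a Jackson network from the total number of jobs alone. We recover their bound, whose leading term is free of the diameter, with smaller constants. Our proof, like theirs, needs the horizon to exceed a threshold that depends on the network, although the two thresholds differ. We show that the bound is false without such a condition.

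The main idea is to control the output of extended value iteration directly: the Bellman inequality for rejection bounds its increments from above, and the one for admission bounds them from below. No bias function is needed.
\end{abstract}

\section{Introduction}

Since the analysis of UCRL2 \cite{JOA}, regret bounds for average-reward Markov Decision Processes (MDPs) have usually involved the diameter $D$. In a stable queue with room for $S$ jobs, $D$ is exponential in $S$. Anselmi, Gaujal and Rebuffi \cite[Theorem~5.1]{AGR} removed $D$ from the leading term of the regret for admission control in a Jackson network, even when the learner sees only the total number of jobs. Their proof takes six appendices, and it is natural to ask how much of it the result requires.

\subsection{Reinforcement learning in queues}

The proof in \cite{AGR} follows the one in \cite{AGR22} for a fully observed birth-and-death process. It replaces the vector computed by Extended Value Iteration (EVI) by the bias of the optimistic MDP, and then by the bias of the true MDP. The second replacement requires perturbation bounds for gains and biases, and a lower bound on the visits to the rarest state. The true bias is then bounded by a coupling, and the visit counts by stochastic ordering.

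The closest other work is that of Weber, Bu\v{s}i\'c and Zhu \cite{WBZ}, on a different algorithm for a fully observed $M/M/c/S$ queue with known service rate. They avoid the diameter through bounds on the bias increments of exactly optimal policies, so the idea of using optimality to control increments is already in their paper. We know of no other proof of the theorem of \cite{AGR}.

\subsection{Contribution and methodology}

We work with the EVI vector itself. Let $\Delta$ be the amount by which the optimistic gain exceeds the true gain of the current policy. Two Bellman inequalities bound the increment of the vector at state $s$ by $O(s)+D\Delta$. The stationary average of a third one gives
\[
\Delta\le(\text{a term free of }D)+4D\bar\beta\Delta,
\]
where $\bar\beta$ is the mean confidence radius. Once $\bar\beta$ is small, the last term is absorbed on the left. This argument (Lemma~\ref{lem:evi}) replaces all the steps listed above.

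We also treat a point that \cite{AGR} leaves out: whether a step is recorded depends on the steps just before it, so the recorded samples may be biased. This affects how large the horizon must be, as explained after Theorem~\ref{th:main}.

The remaining tools are borrowed. The counting of episodes and radii is from \cite{JOA}. Evaluating a policy through its stationary measure is as in \cite{Ortner}. Confining a crude bound on optimistic values to a lower-order term appears in \cite{ZB}, clipping of confidence radii in \cite{SJ}, and conditioning on a lagged state in \cite{BRS}.

\subsection{Organization}

Sections~\ref{sec:network}--\ref{sec:algo} recall the network, the MDPs and the algorithm. Section~\ref{sec:regret} states the theorem and outlines its proof, and Section~\ref{sec:hyp} discusses the hypotheses. The complete proof is in Appendices~\ref{app:proof}--\ref{app:out}. It uses no lemma of \cite{AGR} or \cite{AGR22}.

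\section{Admission control in a queueing network}\label{sec:network}

Jobs arrive at rate $\lambda$ to a Jackson network of $N$ queues with service rates $\mu_i^o$. The solution $(\lambda_i^o)$ of the traffic equations satisfies $\lambda_i^o<\mu_i^o$ for all $i$. At most $S\ge1$ jobs may be present, and we write $S':=S+1$. A controller, who sees only the number of jobs, admits or rejects each arrival. A rejection costs $\rcost>0$, and each job present costs $\hcost>0$ per unit of time.

\section{MDP model}\label{sec:model}

\subsection{Original MDP}

Uniformize at rate $U\ge\lambda+\sum_i\mu_i^o$. An arrival occurs at each step with probability $p:=\lambda/U$, and $p<1/2$ by stability. At step $t$ the hidden state is the vector $\bx_t$ of queue lengths, the observation is their sum $s_t=|\bx_t|\in\cS:=\{0,\dots,S\}$, and $\cF_t$ is the history of all events before step $t$. The initial state is arbitrary. Action $1$ admits and action $0$ rejects; a full network must reject. The mean reward and two related constants are
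\[
r(s,a):=\frac{\lambda\rcost a+\hcost(S-s)}{U},\qquad
\rmax:=\frac{\lambda\rcost+\hcost S}{U},\qquad
\delta:=\rcost+\frac{\hcost}{U}.
\]

\subsection{Aggregated model}

Define
\[
w(s):=\sum_{|\bx|=s}\prod_{i=1}^N\Big(\frac{\lambda_i^o}{\mu_i^o}\Big)^{x_i},\qquad
W(s):=\sum_{i=0}^s w(i),\qquad
\mu(s):=\frac{\lambda w(s-1)}{w(s)},\qquad q_s:=\frac{\mu(s)}U,
\]
with $q_0:=0$. Here $\mu(s)$ is the rate of Norton's equivalent queue \cite{CHW}. The aggregated MDP $M$ has state space $\cS$, rewards $r$, and the birth-and-death kernel with $P(s+1|s,a)=ap$ and $P(s-1|s,a)=q_s$.

Let $\pi:\cS\to\{0,1\}$ be a policy, and let its \emph{threshold} $n$ be the first state where it rejects. By Jackson's theorem \cite{Jackson}, the stationary measure $\nu^{o,\pi}$ of the hidden chain is proportional to $\prod_i(\lambda_i^o/\mu_i^o)^{x_i}$ on $\{|\bx|\le n\}$. The number of jobs then has law $\nu^\pi(s)=w(s)/W(n)$, $s\le n$, which is also stationary for $\pi$ in $M$. Balancing the flows between consecutive levels shows that
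\begin{equation}\label{eq:norton}
\text{under $\nu^{o,\pi}$, the law of $s_{t+1}$ given $s_t=s$ is $P(\cdot|s,\pi(s))$.}
\end{equation}

The sequence $w$ is a convolution of summable geometric sequences, so it is log-concave and summable. Hence $\mu$ is nondecreasing, and $\sigma:=\lambda/\mu(i_0)<1$ for some $i_0$. Put $C_1:=\prod_{i=1}^{i_0-1}\mu(i_0)/\mu(i)$ and $\nu_*:=\min_{s\in\cS}w(s)/W(S)$. Since $w(0)=1$,
\begin{equation}\label{eq:measure}
\nu_*\le\nu^\pi(s)\le w(s)\quad(s\le n),\qquad w(s)\le C_1\sigma^s\quad(s\ge0).
\end{equation}

\subsection{Diameter and regret}

The diameter $D$ of $M$ is the maximum over $s\ne s'$ of the least mean time in which a policy goes from $s$ to $s'$. We have
\begin{equation}\label{eq:D}
D\ge\frac1{q_1},\qquad D\ge\frac Sp\ge S',\qquad D\ge\frac{W(s)}{p\,w(s)}\quad(s<S).
\end{equation}
Indeed, going from $1$ to $0$ takes a departure, and going from $0$ to $S$ takes $S$ arrivals. A policy that goes from $s$ to $s+1$ in finite mean time must admit in $0,\dots,s$, and the mean time is then $W(s)/(pw(s))$ by the usual birth-and-death formula \cite[Section~2.5]{LPW}.

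The gain of $\pi$ is $\sum_s\nu^\pi(s)r(s,\pi(s))$, and $g^*$ is the largest gain. The learner acts on the original network, and its expected regret at horizon $T\ge2$ is
\[
\E[\Reg(T)]=Tg^*-\E\sum_{t=1}^Tr(s_t,a_t).
\]

\section{Learning algorithm}\label{sec:algo}

\subsection{Modules and episodes}

Fix $C\ge1$ and $\rho\in(0,1)$ such that the hidden chain satisfies
\begin{equation}\label{eq:mix}
\|(P^{o,\pi})^j(\bx,\cdot)-\nu^{o,\pi}\|_{TV}\le C\rho^j\qquad\text{for all $\pi$, $\bx$ and $j$}.
\end{equation}
Let $\ell:=\log(1/\rho)$ and $\tau:=\lceil5\log T/\ell\rceil$. Step $t$ belongs to the \emph{module} $t\bmod\tau$.

UCRL-M runs in episodes. Episode $k$ starts at time $t_k$, with $t_1=1$, and uses a single policy $\pi_k$. Its first $\tau$ steps form a \emph{ramping phase}, and its later steps are \emph{recorded}. For each \emph{counter} $(s,a,m)$, let $N_k^{(m)}(s,a)$ and $V_k^{(m)}(s,a)$ be the numbers of visits to $(s,a)$ recorded in module $m$ before and during episode $k$. The next episode starts at the first $t\ge t_k+\tau$ at which the counter $(s_t,\pi_k(s_t),t\bmod\tau)$ already satisfies
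\begin{equation}\label{eq:stop}
V_k^{(m)}(s,a)\ge\max\{1,N_k^{(m)}(s,a)\}.
\end{equation}
We say that this counter \emph{ends} episode $k$. We also consider a variant with \emph{delayed stop}, which records $\tau$ more steps before starting the next episode.

\subsection{Confidence region}

Let $N_k(s,a):=\max_mN_k^{(m)}(s,a)$. Let $\hat P_k(\cdot|s,a)$ be the empirical law of the next state in a module attaining this maximum, or $0$ if there is no visit. Put
\[
\hat r_k(s,a):=\rcost\hat P_k(s+1|s,a)+\frac{\hcost(S-s)}U,\qquad
\beta_k(s,a):=\sqrt{\frac{2\log(4t_k)}{\max\{1,N_k(s,a)\}}}.
\]
The confidence region $\cM_k$ consists of the birth-and-death MDPs $(r',P')$ such that, for all $(s,a)$,
\begin{equation}\label{eq:conf}
|r'(s,a)-\hat r_k(s,a)|\le\delta\beta_k(s,a),\qquad
\|P'(\cdot|s,a)-\hat P_k(\cdot|s,a)\|_1\le2\beta_k(s,a).
\end{equation}
The restriction on the support is imposed in \cite{AGR22} and used in \cite[Appendix~A.4]{AGR}. Section~\ref{ssec:support} treats the region without it.

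\subsection{Extended value iteration}

Write $P_au(s):=\sum_{s'}P(s'|s,a)u(s')$. EVI iterates $u_{i+1}(s)=\max\{r'(s,a)+P'_au_i(s)\}$, the maximum being over $a$ and $\cM_k$, until the span of $u_{i+1}-u_i$ is below $\delta/\sqrt{t_k}$. The last maximizers define $\pi_k$ and an optimistic MDP $(\tilde r,\tilde P)\in\cM_k$. With $u:=u_i$ and $\tilde g:=\max_s(u_{i+1}-u_i)(s)$, this means that
\begin{align}
r'(s,a)+P'_au(s)-u(s)&\le\tilde g&&\text{for all $(s,a)$ and $(r',P')\in\cM_k$},\label{eq:evi1}\\
\tilde r(s,a)+\tilde P_au(s)-u(s)&\ge\tilde g-\delta/\sqrt{t_k}&&\text{for all $s$ and $a=\pi_k(s)$}.\label{eq:evi2}
\end{align}
We use nothing else about EVI.

\section{Regret of UCRL-M}\label{sec:regret}

\subsection{Main result}

The constants of \cite{AGR} are
\[
\kappa:=228\,\delta\,\frac U{\mu(1)}\,C_1(1-\sqrt\sigma)^{-3},\qquad
C_2:=\frac{(\lambda\rcost+\hcost)C_1}{\mu(1)(1-\sigma)},\qquad
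Q_{\max}:=B^2\log(B^4),
\]
where $B:=10C_2S'^2W(S)/w(S)$. We also need a constant that depends neither on $T$ nor on the costs:
\[
\Gamma:=\exp\big\{9S'(1+1/\ell)\log^2(72C/\nu_*)\big\}.
\]

\begin{The}\label{th:main}
Consider either
\begin{itemize}
\item[(i)] UCRL-M, with $T\ge\Gamma^4$; or
\item[(ii)] UCRL-M with delayed stop, with $T\ge C$.
\end{itemize}
Then
\begin{equation}\label{eq:main}
\E[\Reg(T)]\le\kappa\log(2T)\sqrt{\frac T{\log(1/\rho)}}
+138\,\rmax D^2\max\{Q_{\max},T^{1/4}\}\frac{\log^4(4T)}{\log^2(1/\rho)}.
\end{equation}
Moreover, $Q_{\max}$ can be deleted, and $\kappa$ can be replaced by $204\,\delta\frac U{\mu(1)}\sqrt{C_1}(1-\sqrt\sigma)^{-2}$.
\end{The}

Inequality \eqref{eq:main} is the bound of \cite[Theorem~5.1]{AGR}. It is printed there with no condition on $T$, but its proof assumes that $T$ is large, namely $1+16C\le\log^2T$ \cite[Appendix~A.8]{AGR}. Proposition~\ref{pro:need} shows that some condition is necessary.

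In \cite{AGR} the constant $C$ is only asserted to exist. Enlarging it changes neither the algorithm nor the bound, and for $C$ large enough their condition implies $T\ge\Gamma^4$. In this sense case~(i) is their theorem, for their algorithm and every admissible $\rho$.

For a prescribed value of $C$, however, $\Gamma^4$ can exceed their threshold. Between the two thresholds we prove \eqref{eq:main} only for the delayed stop, and we do not know whether it holds for the original rule. The constant $\Gamma$ pays for the selection of samples by the rule \eqref{eq:stop}, which the proof of \cite[Lemma~D.2]{AGR} does not take into account. The delay removes this effect, and the condition in~(ii) is weaker than theirs.

\subsection{Outline of the proof}

Let $\nu_k$ and $g_k$ be the stationary measure and the gain of $\pi_k$ in $M$. Write $r_k(s):=r(s,\pi_k(s))$, $\beta_k(s):=\beta_k(s,\pi_k(s))$ and $\nu_k(f):=\sum_s\nu_k(s)f(s)$. In a sum over $t$, the index $k=k(t)$ is the episode containing $t$. For any functions $b_k$ on $\cS$, setting $f_k:=r_k+b_k$ gives
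\begin{equation}\label{eq:split}
\E[\Reg(T)]=
\underbrace{\E\sum_{t}\big(g^*-g_k-\nu_k(b_k)\big)}_{R_{\rm gain}}
+\underbrace{\E\sum_t\big(\nu_k(f_k)-f_k(s_t)\big)}_{R_{\rm mix}}
+\underbrace{\E\sum_tb_k(s_t)}_{R_{\rm rad}}.
\end{equation}
We take for $b_k$ a combination of clipped confidence radii. Lemma~\ref{lem:evi} bounds the terms of $R_{\rm gain}$ with $M\in\cM_k$, and Lemma~\ref{lem:out} shows that the others are rare. The term $R_{\rm mix}$ telescopes (Lemma~\ref{lem:avg}), and $R_{\rm rad}$ is bounded on every trajectory by counting (Lemma~\ref{lem:count}). Appendix~\ref{app:proof} adds up the three terms.

\section{The hypotheses of the regret bound}\label{sec:hyp}

This section is not used in the proof of Theorem~\ref{th:main}.

\subsection{A condition on the horizon is necessary}

\begin{Pro}\label{pro:need}
There are a network, an initial state, a pair $(C,\rho)$ satisfying \eqref{eq:mix} and a horizon $T$ for which UCRL-M violates \eqref{eq:main}.
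\end{Pro}

\begin{proof}
Take $S=U=\hcost=1$, $\rcost=4$ and $\lambda=1/4$. Admitted jobs visit one queue of rate $1/2$ and leave. The initial job sits at the head of a separate line of $n$ queues of rate $1/(4n)$. Then $r(0,1)=2$, $r(0,0)=1$, $r(1,0)=0$ and $g^*=4/3$. Under both policies the eigenvalues other than $1$ lie in $[0,1-1/(4n)]$, so \eqref{eq:mix} holds with $\rho=e^{-1/(5n)}$ and some $C$. Let $T=n^3$ and $n\to\infty$. The right side of \eqref{eq:main} is $O(n^{11/4}\log^4n)=o(T)$.

By Chebyshev's and Hoeffding's inequalities and union bounds, the following hold with probability $1-o(1)$. The initial job stays at least $n^2$ steps. Every later job stays fewer than $\tau$ steps. In each module and for each $i\ge\sqrt n$, at least $i/8$ of the first $i$ recorded visits to $(0,1)$ see an arrival.

On this event, suppose that $k$ is the first episode with $\pi_k(0)=1$ and $N_k(0,1)\ge\sqrt n$. Then $t_k>n^2$ and $N_k(0,1)\le2\sqrt n$. Every completed episode records at least $\tau$ steps, so $N_k(1,0)=\Omega(n/\log n)$. A recorded departure of a later job occurs in an admitting episode, so it is followed by a recorded visit to $(0,1)$ or by the end of the episode. By Lemma~\ref{lem:count}(a), each module has therefore recorded $O(\sqrt n)$ departures.

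The optimistic chain thus moves up with probability at least $1/8-o(1)$ and down with probability $o(1)$. Its rewards are bounded and it earns $o(1)$ in state $1$. Averaging \eqref{eq:evi2} under its stationary measure gives $\tilde g\le o(1)$. But the true parameters of $(0,0)$ always satisfy \eqref{eq:conf}, so $\tilde g\ge1$ by \eqref{eq:evi1}, a contradiction.

Hence $(0,1)$ is played only $o(T)$ times, ramping phases included, and $\E[\Reg(T)]\ge T/3-o(T)$. By continuity, the violation persists if arrivals enter the slow line with a small enough positive probability.
\end{proof}

\subsection{Confidence regions with unrestricted support}\label{ssec:support}

If $\cM_k$ contains all MDPs satisfying \eqref{eq:conf}, then \eqref{eq:main} still holds for large $T$, with a threshold that now depends on the costs as well. We use the notation of Appendix~\ref{app:evi}. When $M\in\cM_k$, inequality \eqref{eq:bell} with $a=0$ and the first inequality of \eqref{eq:adm} give $|d_s|\le D\tilde g\le D(\rmax+\Delta)$ for every $s$. Averaging \eqref{eq:evi2} gives
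\[
\Delta\le\nu_k(\beta_k)\big(3\delta+2SD(\rmax+\Delta)\big).
\]
There are finitely many policies, so for some $\theta>0$ independent of $T$, the inequality $\nu_k(\beta_k)\le2\theta$ forces $g_k=g^*$. Thus $g^*-g_k\le\nu_k(b_k)$ for $b_k:=\rmax(\beta_k-\theta)_+/\theta$. With this choice, Lemmas~\ref{lem:count}, \ref{lem:avg} and~\ref{lem:out} bound each term of \eqref{eq:split} by $O(\log^4T)$.

\section{Conclusion}

The regret bound of UCRL-M follows from the inequalities that define the output of EVI, with no comparison between true and optimistic biases. The exponential size of $\Gamma$ comes only from the stopping rule. It remains open whether the original rule admits a threshold polynomial in $C$, as the delayed rule does.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:proof}

Throughout the appendices,
\[
L:=\log(4T),\qquad\Lambda:=4S'\tau^2L,\qquad H(s):=\min\{(s+1)\delta/q_1,\;D\rmax\}.
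\]

\subsection{Short horizons}

Under the policy that always rejects, the stationary state is the empty one, and a nonempty state stays unchanged with probability at least $p$ per step. So \eqref{eq:mix} forces $\rho\ge p\ge1/D$, and $\ell\le\log D\le\sqrt D$. The last term of \eqref{eq:main} is therefore at least $138\,\rmax DT^{1/4}L^4$. This exceeds the trivial bound $\rmax T$ when $T\le D$. It also does when $T\le10^9$, since $T^{3/4}\le138L^4$ on $[1,10^9]$: the logarithm of the ratio is convex in $L$ and negative at both ends.

From now on $T\ge\max\{10^9,D\}$. In both cases of the theorem $T\ge C$, so
\begin{equation}\label{eq:standing}
L\ge22,\qquad C\rho^{\tau-1}\le CT^{-4}\le T^{-3},\qquad S\le\tau\le6\log T/\ell.
\end{equation}
Here $S\le\tau$ holds because $C\rho^\tau<1$, while a full network needs $S$ steps to empty.

\subsection{Bounds on the three terms}

In \eqref{eq:split}, choose
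\[
b_k(s):=12H(s)\big(\beta_k(s)-\theta_s\big)_++20D\rmax\Big(\beta_k(s)-\frac1{20D}\Big)_+,
\qquad\theta_s:=\sqrt{\frac{12\tau L}{Tw(s)}}.
\]
As $\beta_k\le\sqrt{2L}$, we have $0\le b_k\le f_k\le F:=46D\rmax\sqrt L$. Put
\[
X:=12\sqrt{12\tau LT}\sum_sH(s)\sqrt{w(s)}.
\]

Suppose that $M\in\cM_k$. If $\nu_k(\beta_k)>1/(10D)$, the second part of $b_k$ gives $\nu_k(b_k)\ge\rmax\ge g^*-g_k$. Otherwise Lemma~\ref{lem:evi} applies, and $\nu_k\le w$ gives
\[
g^*-g_k-\nu_k(b_k)\le12\sum_sH(s)w(s)\theta_s=X/T.
\]
A step with $M\notin\cM_k$ contributes at most $\rmax$ to $R_{\rm gain}$. By Lemma~\ref{lem:out},
\[
R_{\rm gain}\le X+\rmax\big(6S'\tau+12S'T^{1/4}L+1\big).
\]

Lemma~\ref{lem:avg} gives $R_{\rm mix}\le\Lambda F$.

For $R_{\rm rad}$, apply Lemma~\ref{lem:count}(a) to the ramping steps and Lemma~\ref{lem:count}(c) to the recorded steps:
\[
R_{\rm rad}\le\Lambda F+12\tau L\sum_s\Big(\frac{12H(s)}{\theta_s}+400D^2\rmax\Big)
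=\Lambda F+X+4800S'\tau LD^2\rmax.
\]

\subsection{Total sum}

Use $S'\le\min\{D,2\tau\}$, $L\ge22$, and then $T^{1/4}\ge177$ and $\tau\le6L/\ell$. The terms other than $2X$ add up to at most
\[
\Big(\frac{9600}L+\frac{368}{\sqrt L}+\frac{T^{1/4}}2\Big)\rmax D^2\tau^2L^2
\le\frac72\,T^{1/4}\rmax D^2\tau^2L^2\le126\,\rmax D^2T^{1/4}\frac{L^4}{\ell^2}.
\]
By \eqref{eq:measure}, $\sum_sH(s)\sqrt{w(s)}\le(\delta/q_1)\sqrt{C_1}(1-\sqrt\sigma)^{-2}$. Since $\log T\log(4T)\le\log^2(2T)$, we have $\tau L\le6\log^2(2T)/\ell$. As $24\sqrt{72}<204$,
\[
2X\le204\,\delta\frac U{\mu(1)}\sqrt{C_1}(1-\sqrt\sigma)^{-2}\log(2T)\sqrt{T/\ell}.
\]
This proves the theorem.\qed

\section{Lemma on Extended Value Iteration}\label{app:evi}

\begin{Lem}\label{lem:evi}
If $M\in\cM_k$ and $\nu_k(\beta_k)\le1/(10D)$, then $g^*-g_k\le12\,\nu_k(H\beta_k)$.
\end{Lem}

\begin{proof}
Let $n$ be the threshold of $\pi_k$ and $\Delta:=\tilde g-g_k$. Put $d_s:=u(s-1)-u(s)$ for $1\le s\le S$, and $d_0=d_{S+1}=0$. For the true MDP, \eqref{eq:evi1} reads
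\begin{equation}\label{eq:bell}
r(s,a)+q_sd_s-ap\,d_{s+1}\le\tilde g.
\end{equation}
Averaging under the stationary measure of an optimal policy gives $g^*\le\tilde g$, so $0\le g^*-g_k\le\Delta$.

\emph{Rejection.} Take $a=0$ and $s\ge1$ in \eqref{eq:bell}. We have $\tilde g\le\rmax+\Delta$, $\rmax-r(s,0)\le\min\{s\delta,\rmax\}$ and $1/q_s\le1/q_1\le D$. Hence
\[
d_s\le H(s-1)+D\Delta.
\]

\emph{Admission.} Let $s\le n$ with $s<S$. Multiply \eqref{eq:bell} at $(i,1)$ by $w(i)$ and sum over $i\le s$. Since $w(i)q_i=w(i-1)p$, the sum telescopes:
\begin{equation}\label{eq:adm}
-p\,w(s)\,d_{s+1}\le\sum_{i\le s}w(i)\big(\tilde g-r(i,1)\big)\le W(s)\Delta.
\end{equation}
For the second inequality, note that $r(i,1)\ge r_k(i)$ and that $r_k$ is nonincreasing on $\{0,\dots,n\}$. Its $w$-weighted mean on $\{0,\dots,s\}$ is thus at least its mean $g_k$ on $\{0,\dots,n\}$. By \eqref{eq:D}, $d_{s+1}\ge-D\Delta$.

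\emph{Averaging.} We now have $|d_s|,|d_{s+1}|\le H(s)+D\Delta$ for all $s\le n$. Both $M$ and the optimistic MDP satisfy \eqref{eq:conf}, and both move only to neighbouring states. So replacing $(\tilde r,\tilde P)$ by $(r,P)$ changes the left side of \eqref{eq:evi2} by at most
\[
2\delta\beta_k(s)+4\beta_k(s)\big(H(s)+D\Delta\big).
\]
After this replacement, its $\nu_k$-average is $g_k$. Also $1/\sqrt{t_k}\le\beta_k(s)$, and $\delta\le H(s)$ because $q_1\le1$ and $\delta\le\rmax/p\le D\rmax$. Therefore
\[
\Delta\le7\nu_k(H\beta_k)+4D\nu_k(\beta_k)\Delta\le7\nu_k(H\beta_k)+\tfrac25\Delta.\qedhere
\]
\end{proof}

\section{Classical lemmas on episodes}\label{app:classical}

\begin{Lem}\label{lem:count}
On every trajectory, with or without delay, the following hold.
\begin{itemize}
\item[(a)] For $x\ge1$, a counter ends at most $\log_2(4x)$ episodes in which it records at most $x$ visits. The number $K$ of episodes satisfies $K\tau+1\le\Lambda$.
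\item[(b)] If $t\ge6S'\tau$, then $t\le4t_{k(t)}$.
\item[(c)] For $s\in\cS$ and $\theta>0$, the sum of $(\beta_k(s)-\theta)_+$ over the recorded visits to $s$ is at most $12\tau L/\theta$.
\end{itemize}
\end{Lem}

\begin{proof}
(a) By \eqref{eq:stop}, a counter records at least $2^{i-2}$ visits in the $i$th episode that it ends. There are at most $2S'\tau$ counters, so $K\le1+2S'\tau\log_2(4T)$.

(b) We always have $V_k^{(m)}\le\max\{1,N_k^{(m)}\}+1$, and an episode uses at most $S'\tau$ counters. So episode $k$ lasts at most $\tau+t_k+2S'\tau$ steps, and $t\le2t_k+3S'\tau\le2t_k+t/2$.

(c) If the $i$th recorded visit to $(s,a)$ falls in episode $k$, then
\[
i\le\sum_m\big(N_k^{(m)}+V_k^{(m)}\big)(s,a)\le3\tau\max\{1,N_k(s,a)\},
\]
so $\beta_k(s,a)\le\sqrt{6\tau L/i}$. Each action contributes at most $\int_0^\infty(\sqrt{6\tau L/z}-\theta)_+\,dz=6\tau L/\theta$.
\end{proof}

\begin{Lem}\label{lem:avg}
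Assume \eqref{eq:standing}. If $f_k:\cS\to[0,F]$ is determined at time $t_k$, then $\E\sum_t(\nu_k(f_k)-f_k(s_t))\le\Lambda F$.
\end{Lem}

\begin{proof}
View $f_k$ as a function of the hidden state. Let $Q_k:=P^{o,\pi_k}$ and $\phi_k:=\sum_{j=0}^{\tau-1}Q_k^jf_k$, which takes values in $[0,\tau F]$. By \eqref{eq:mix},
\[
\nu_k(f_k)-f_k\le Q_k^\tau f_k-f_k+FC\rho^\tau=Q_k\phi_k-\phi_k+FC\rho^\tau.
\]
Since $k(t)$ is known at time $t$, we may replace $Q_k\phi_k(\bx_t)$ by $\phi_k(\bx_{t+1})$ under the expectation. The sum then telescopes within each episode, and is at most $F(K\tau+TC\rho^\tau)\le\Lambda F$.
\end{proof}

\section{Probability of leaving the confidence region}\label{app:out}

We use two classical facts. A centred variable $\xi$ with range of length at most $1$ satisfies $\E e^{z\xi}\le e^{z^2/8}$ (Hoeffding's lemma \cite{Hoeffding}). A nonnegative supermartingale started at $1$ ever reaches the level $c$ with probability at most $1/c$ (Ville's inequality).

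\begin{Lem}\label{lem:out}
In either case of Theorem~\ref{th:main}, assume \eqref{eq:standing}. For $6S'\tau\le t\le T$,
\[
\Pb\{M\notin\cM_{k(t)}\}\le12S'T^{1/4}/t+T^{-2}.
\]
\end{Lem}

\begin{proof}
Fix a counter $(s,a,m)$ and $s'\in\{s-1,s,s+1\}$. Call episode $k$ \emph{useful} if $\pi_k(s)=a$ and $\nu_k(s)>0$. Let $\xi_1,\xi_2,\dots$ be the values of $\1\{\text{next state}=s'\}-P(s'|s,a)$ at the visits that this counter records in useful episodes. We show below that, for $n\ge1$ and $T^{-1/2}\le\epsilon\le1$,
\begin{equation}\label{eq:conc}
\Pb\{\xi_n\text{ exists and }|\xi_1+\dots+\xi_n|\ge n\epsilon\}\le2T^{1/4}e^{-n\epsilon^2}.
\end{equation}

This implies the lemma. Outside an event of probability at most $TC\rho^\tau\le T^{-2}$, every ramping phase ends in the closed set $\{s:\nu_k(s)>0\}$, so all recorded visits come from useful episodes. The $\ell_1$ distance between two laws on three points is twice their largest coordinate difference. Thus $M\notin\cM_{k(t)}$ requires $|\hat P_k-P|(s'|s,a)>\beta_k(s,a)$ for some $(s,a,s')$ with $1\le n:=N_k(s,a)\le t/\tau$. By Lemma~\ref{lem:count}(b), $\beta_k(s,a)\ge\epsilon:=\sqrt{2\log t/n}$, and in particular $\epsilon\le1$. Now sum \eqref{eq:conc} over at most $2S'\tau$ counters, three values of $s'$ and $t/\tau$ values of $n$.

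We prove the upper tail in \eqref{eq:conc}; the lower tail follows by changing the sign of $\xi$. Let $\alpha:=\nu_*\epsilon^2/6$, and let $j\le\tau-1$ be a lag, chosen below. Call a time $v\le T$ of module $m$ \emph{open} for episode $k$ if this episode is useful, contains $v-j$, and $v\ge t_k+\tau$. This is decided at time $v-j$. For an open $v$, let $\bar s_v\to\bar s_{v+1}$ be the transition that would occur if $\pi_k$ stayed in force, with the same arrivals, services and routings. Put
\[
Y_v:=\1\{\bar s_v=s\}\Big(2\epsilon\big(\1\{\bar s_{v+1}=s'\}-P(s'|s,a)\big)-\epsilon^2\Big)\in[-3\epsilon,1].
\]
If the hidden state at time $v$ had law $\nu^{o,\pi_k}$, then \eqref{eq:norton} and Hoeffding's lemma would give $\E e^{Y_v}\le1-\nu_k(s)(1-e^{-\epsilon^2/2})\le1-2\alpha$. So by \eqref{eq:mix},
\begin{equation}\label{eq:mgf}
\E[e^{Y_v}\mid\cF_{v-j}]\le1-2\alpha+3C\rho^j.
\end{equation}
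The earlier $Y$'s are $\cF_{v-j}$-measurable, because $j\le\tau-1$.

Every recorded step of module $m$ in a useful episode is open, and its transition is the real one. If $\xi_1+\dots+\xi_n\ge n\epsilon$, the $Y$'s of these steps add up to at least $n\epsilon^2$ when $\xi_n$ is observed. Call the other open times \emph{ghosts}. They satisfy $v-j<t_{k+1}\le v$, so an episode has at most one ghost, which is its last open time.

\emph{Case (ii).} Take $j=\tau-1$. The end of an episode is known $\tau$ steps ahead, so ghosts are recognized at time $v-j$ and can be discarded. By \eqref{eq:mgf} and \eqref{eq:standing}, the product of $e^{Y_v-3T^{-3}}$ over the remaining open times is a supermartingale. Ville's inequality bounds the upper tail by $e^{3T^{-2}-n\epsilon^2}\le T^{1/4}e^{-n\epsilon^2}$.

\emph{Case (i).} Take the least $j$ with $3C\rho^j\le\alpha$. Then $j\le\tau-1$ by \eqref{eq:standing}, as $\epsilon^2\ge1/T$ and $T\ge\Gamma\ge72C/\nu_*$. By \eqref{eq:mgf}, the product $Z$ of $e^{Y_v+\alpha}$ over the open times is a supermartingale.

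A ghost has $Y_v\ge-3\epsilon$. In an episode with at least $x:=3\epsilon/\alpha$ open times, the terms $\alpha$ make up for this loss. An episode with a ghost and fewer than $x$ open times records at most $x$ steps in each module. It is ended by one of at most $2S'j$ counters, those of the modules $m-j+1,\dots,m$. By Lemma~\ref{lem:count}(a), such episodes lower $\log Z$ in total by at most
\[
3\epsilon\cdot2S'j\log_2(4x)\le9S'(1+1/\ell)\,\epsilon y^2\le\log\Gamma,
\qquad y:=\log\frac{72C}{\nu_*\epsilon^2}.
\]
Here we used $j\le(1+1/\ell)y$ and $\log(4x)\le y$, and that $\epsilon y^2$ increases on $(0,1]$ because $y\ge4$. On the upper tail event, $Z$ therefore reaches $e^{n\epsilon^2}/\Gamma$. Ville's inequality and $\Gamma\le T^{1/4}$ give \eqref{eq:conc}.
\end{proof}

\end{document}
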